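# The Shepelyansky–Imry Law for Two Interacting Particles with Ergodic, Compactly Localized One-Particle States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the localization length of two bosons with a constant on-site interaction $U\neq0$ on a chain whose one-particle eigenstates are random and confined to $2n$ sites. The eigenbasis is a product of two staggered layers of $n\times n$ Haar unitaries, and the energies are independent, with a compactly supported density of bounded variation. Fix $U$ and an energy with positive pair density of states, and let $n\to\infty$. We prove that, with high probability, the end-to-end pair Green function decays on the length $(1+o(1))\,n^2\sin^2\delta$, where $\delta$ is an explicit phase shift. The chain may have any length between $n^{2+\kappa}$, $\kappa>0$, and a fixed power of $n$. For this ensemble the result establishes the quadratic enhancement predicted by Shepelyansky and Imry, with its constant and its full dependence on $U$. The nearest-neighbour Anderson chain is not covered.

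---

Band matrices with a preferential basis owe much of their interest to the problem of two interacting particles. Shepelyansky [1] argued that, in a disordered chain with one-particle localization length $\xi_1$, an on-site interaction of either sign lets a pair propagate over $\xi_2\sim U^2\xi_1^2$. Imry [2] obtained the same law by block scaling, and Dorokhov [3] had found a related effect for bound pairs.

The argument of [1] has two ingredients. First, the one-particle states are taken to be ergodic, with random phases inside their localization domain. Second, the interaction in the basis of product states is replaced by a band matrix with independent entries, added to the large diagonal of pair energies. The resulting ensemble was solved with the supersymmetric $\sigma$ model by Frahm and Müller-Groeling [4] and by Fyodorov and Mirlin [5]. A $\sigma$ model retaining both coordinates followed in [6].

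The second ingredient is a drastic simplification. Within a localization volume the true interaction has rank $\xi_1$ in a space of dimension $\xi_1^2$, and its $\xi_1^4$ entries are built from $\xi_1^2$ random numbers. Numerical studies of the Anderson chain have disagreed about the existence of the effect, its exponent and its dependence on $U$ [7–9]. Rigorous multi-particle theory gives upper bounds on localization lengths [10], while the recent sharp results on band matrices use independent entries [11]. We know of no earlier proof of the enhancement for a Hubbard interaction in a disordered chain.

In this letter we turn the first ingredient into the definition of an ensemble and dispense with the second. We obtain asymptotically matching upper and lower bounds on $\xi_2$.

Let $n$ be even, and cut a chain of $(L+1)n$ sites into *cells* $C_0,\dots,C_L$ of $n$ consecutive sites. For $1\le j\le L$, *block* $j$ consists of the right half of $C_{j-1}$ and the left half of $C_j$. Let $O'$ act as a Haar unitary on each cell. Let $O$ act as a Haar unitary on each block, and as the identity on the two outer half-cells. We set
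$$h=OO'\,\mathrm{diag}(E_a)\,(OO')^* .\tag{1}$$
All the unitaries and energies are independent, and the $E_a$ have a common density $\rho$ of bounded variation and compact support. Away from the ends, each eigenvector is spread with random phases over two adjacent blocks, so we put $\xi_1=n$. Layers of local unitaries are also used to construct clean flat-band lattices, where interaction-induced pair transport is known [12].

The two-particle Hamiltonian
$$H=h\otimes1+1\otimes h+U\sum_i|i,i\rangle\langle i,i|\tag{2}$$
acts on symmetric wave functions, which describe bosons or a spin singlet. Let $P_j$ project on the states with both particles in block $j$. With $\rho_2=\rho*\rho$, define
$$m=\int\frac{\rho_2(s)\,ds}{s-E-i0},\qquad \delta=\arg(U^{-1}+m),\qquad \sin^2\delta=\frac{\pi^2U^2\rho_2(E)^2}{|1+Um|^2}.\tag{3}$$

**Theorem.** *Fix $\rho$ as above, a real $U\ne0$, an energy $E$ with $\rho_2(E)>0$, and $\kappa,D>0$. For all sufficiently large even $n$ and every $3\le L\le n^D$, with probability at least $1-n^{-D}$,*
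$$\left|\ln\|P_L(H-E)^{-1}P_1\|+\frac{L}{n\sin^2\delta}\right|\le n^{\kappa}\left(1+\sqrt{\frac Ln}+n^{-1/20}\,\frac Ln\right).\tag{4}$$

As in [7,9], we measure $\xi_2$ by the decay of the pair Green function. For small $\kappa$ and $L\ge n^{1+3\kappa}$ the error in (4) is of lower order. Thus, in lattice sites,
$$\xi_2=(1+o(1))\,\xi_1^2\sin^2\delta .\tag{5}$$
For $U=0$, by contrast, $P_L(H-E)^{-1}P_1$ vanishes for all $L\ge3$.

The proof starts by replacing the interaction with an absorbing coherent potential [13]. We then restore the true interaction one site at a time, from left to right. The resolvent is nearly a martingale along this process, in the spirit of the random characteristics of [14]. The flux reaching the absorbing part of the chain is nearly a positive martingale, and its variance determines $\xi_2$, much as in the scaling theory of wires [15].

We first fix conventions. *Overwhelming probability* means probability at least $1-n^{-D'}$ for every $D'$ and all large $n$. We use two kinds of bound:

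- $a\prec b$, or $a=O_\prec(b)$, means that for every $\kappa'>0$ we have $|a|\le n^{\kappa'}b$ with overwhelming probability.
- With a small $\epsilon>0$ fixed, $a\lesssim b$, or $a=\mathcal O(b)$, means $|a|\le n^{C\epsilon}b$ with overwhelming probability, where $C$ is absolute.

Other constants may depend on $\rho,E,U$. All bounds are uniform over polynomially many indices and hence hold simultaneously. The trace and Hilbert–Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$.

Two standard inequalities are needed. A polynomial of degree $k$ in Gaussian variables satisfies $\|\cdot\|_{L^s}\le(s-1)^{k/2}\|\cdot\|_{L^2}$ for $s\geq2$ [16]. Next, let $D_i$ be martingale differences with values in matrices of size at most $n$, scalars included. Suppose that $\|D_i\|\le b$ and that $\sum\mathbb E_{i-1}D_iD_i^*$ and $\sum\mathbb E_{i-1}D_i^*D_i$ have norm at most $v^2$. Freedman's inequality [17] says that some partial sum exceeds $s$ in norm with probability at most $2n\exp[-s^2/(2v^2+bs)]$.

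Our increments will always be deterministically bounded by a power of $n$ times their stated size. By truncation and Markov's inequality, the bounds $\prec$ and $\lesssim$ therefore pass to conditional expectations and may be used for $b$ and $v$.

We also record that
$$\mathbb P\big(\mathrm{dist}(E,\mathrm{spec}\,H)<\eta\big)\le C(nL)^2\sqrt\eta .\tag{6}$$
Indeed, adding $s$ to all $E_a$ changes their joint law by at most $CnLs$ in total variation and shifts the spectrum by $2s$. Averaging over $0\le s\le\sqrt\eta$ gives (6), also for $U=0$.

For a one-particle subspace $V$ of dimension $r\le n$, let $P_V$ project on $\mathrm{Sym}^2V$, whose dimension is $d=d_r=r(r+1)/2$. Operators on $\mathrm{Sym}^2V$ are extended by zero to $V\otimes V$, and $\mathrm{tr}_2$ is the partial trace. We have $\|\mathrm{tr}_2Z\|\le\|Z\|_1$. For maps $F,F'$ into $V\otimes V$, moving the second tensor index into the column index turns $\mathrm{tr}_2(FF'^*)$ into a matrix product. Hence
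$$\mathrm{tr}_2(FF'^*)\,\big(\mathrm{tr}_2(FF'^*)\big)^*\le\|\mathrm{tr}_2F'F'^*\|\;\mathrm{tr}_2FF^* .\tag{7}$$

**Lemma 1.** *Let $(u_\alpha)$ be a Haar basis of $V$. Evaluate each of the $k\le4$ legs of a fixed tensor $F$ on some $u_\alpha$ or $\bar u_\alpha$. The result is $\prec r^{-k/2}\max\|F'\|_2$. Here $F'$ runs over $F$ and the tensors obtained by tracing out pairs of legs that carry $u_\alpha$ and $\bar u_\alpha$ with the same $\alpha$.*

*Proof.* For $r\le n^{\kappa'}$ the trivial bound $\|F\|_2$ suffices. Otherwise construct the vectors involved by Gram–Schmidt from independent complex Gaussian vectors with entries of variance $1/r$. For the Gaussian vectors, the claim follows from Wick's formula and the moment bound above. The diagonal Gram–Schmidt coefficients are $\prec1$, and the others are $\prec r^{-1/2}$. Each trace between legs with different $\alpha$ requires an off-diagonal coefficient, and increases $\|\cdot\|_2$ by at most a factor $\sqrt r$. ∎

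We denote by $x,z$ the elements of the *pair basis*, the normalized symmetric products of the $u_\alpha$. For a fixed vector $\phi$ and operator $Z$, Lemma 1 gives
$$\phi_x\prec\frac{\|\phi\|}r,\qquad Z_{xz}-\delta_{xz}\frac{\mathrm{tr}Z}d\prec\frac{\|Z\|_2}{r^2}+\frac{\|\mathrm{tr}_2Z\|}{r^{3/2}} .\tag{8}$$
The last term is absent if $x$ and $z$ have no common index.

We now set up the interpolation. Conjugation by $O\otimes O$ preserves the $P_j$ and turns $H$ into $H_0+U\Pi$. Here $H_0$ is the free operator built from $O'\mathrm{diag}(E_a)O'^*$. The projection $\Pi$ is the sum of $ww^*$, $w=u\otimes u$, where $u$ runs through an independent Haar basis of each block.

We condition on $H_0$ and reveal these vectors one by one, starting in block 1. Let $\bar\Pi$ be the current conditional expectation of $\Pi$. If the unrevealed vectors of a block span $V$, they contribute $2P_V/(r+1)$ to $\bar\Pi$. A block is *open* if $r=n$, and *closed* once $r=1$, at which point $\bar\Pi=\Pi$ there.

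Take numbers $m_j$ with $|m_j-m|\le\frac12\mathrm{Im}\,m$, to be fixed below, and put
$$\mu_j=\mathrm{Im}\,m_j,\qquad t_j=(U^{-1}+m_j)^{-1},\qquad c_j=2i\mu_jt_j .$$
Then $|1-c_j|=1$, so $|c_j|^2=2\,\mathrm{Re}\,c_j\le4$. Bold letters denote block-scalar operators, such as $\mathbf m=\sum m_jP_j$. On the range of $P=\sum P_j$, let $g=P(H_0-E)^{-1}P$ and
$$S=1+2i\boldsymbol\mu^{1/2}(g-\mathbf m)^{-1}\boldsymbol\mu^{1/2},\qquad R=1-\mathbf c\bar\Pi,\qquad K=(S-R)^{-1}.\tag{9}$$
The existence of $K$ will be established along the way.

The operator $S$ is the Cayley transform of $\boldsymbol\mu^{-1/2}(g-\mathrm{Re}\,\mathbf m)\boldsymbol\mu^{-1/2}$ and is therefore unitary. The absorption $\Gamma=1-R^*R=|\mathbf c|^2\bar\Pi(1-\bar\Pi)$ vanishes on closed blocks. From $SK=1+RK$ and $KS=1+KR$ we obtain the Ward identities
$$K^*\Gamma K=1+2\,\mathrm{Re}(RK),\qquad K\Gamma K^*=1+2\,\mathrm{Re}(KR),\tag{10}$$
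where $\mathrm{Re}$ denotes the Hermitian part.

Suppose that each block is open or closed. Put $\Sigma=\mathbf t\bar\Pi(1-\mathbf{mt}\bar\Pi)^{-1}$ and $Q=1+\mathbf m\Sigma$. The factorization $1+\mathbf t\bar\Pi(g-\mathbf m)=Q^{-1}(1+\Sigma g)$ gives
$$2i\boldsymbol\mu^{1/2}K\boldsymbol\mu^{1/2}=QP(H_0+\Sigma-E)^{-1}PQ-\mathbf mQ .\tag{11}$$
On a closed block $\Sigma=U\Pi$. On an open block $\Sigma=\sigma_jP_j$, with $\sigma_j=2t_j/n+O(n^{-2})$ and $\mathrm{Im}\,\sigma_j\le-1/(Cn)$. Taking imaginary parts shows that the resolvent in (11), compressed to open blocks, has norm at most $Cn$. Both $Q$ and $Q^{-1}$ are bounded.

We begin with the chain in which all blocks are open, and write $K^0$ for the corresponding $K$.

**Lemma 2.** *With overwhelming probability over $H_0$, one can choose $m_j=m+O_\prec(n^{-1/2})$ such that $K^0$ exists, is block tridiagonal, and satisfies*
$$\begin{gathered}\mathrm{tr}K^0_{jj}=0,\qquad \|\mathrm{tr}_2K^0_{jj}\|\prec n,\qquad \mathrm{tr}(K^0_{j,j+1}K^0_{j+1,j})\prec n^{5/2},\\ q_j:=d_n^{-1}\|\Gamma^{1/2}K^0_{j+1,j}\|_2^2=\tfrac18+O_\prec(n^{-1/2}).\end{gathered}\tag{12}$$

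*Proof.* All estimates below are uniform in the admissible $m_j$. The operator $M=(H_0+\Sigma-E)^{-1}$ exists almost surely, because a null vector would be annihilated by $P$ and then by $H_0-E$.

Both $H_0$ and the $P_j$ preserve the sectors labelled by unordered pairs of cells. The projection $P_j$ meets only the sectors $\{j-1,j-1\}$, $\{j-1,j\}$ and $\{j,j\}$. Thus $PMP$ is block tridiagonal, and blocks $j,j+1$ communicate only through $\{j,j\}$. We work in one sector, in the product eigenbasis, restricting to symmetric vectors if the two cells coincide.

Let $W=(|H_0-E|+1/n)^{-1}$, with eigenvalues $W_{ab}$. Every interval of length $1/n$ contains $\prec1$ levels of a given cell. Hence $\sum_bW_{ab}\prec n$ and $\|W\|_2^2\prec n^3$. Furthermore,
$$\sum_{a,b}(E_a+E_b-E-\zeta/n)^{-1}=n^2m+O_\prec(n^{3/2})\tag{13}$$
uniformly for $\zeta$ in compact subsets of the upper half-plane. To see this, discard the terms with $a=b$, whose sum is $\prec n$, and reveal the levels successively. The martingale increments are $\prec n$. The mean is $n^2m+O(n\ln n)$ because $\rho_2$ is Lipschitz. A grid in $\zeta$ gives uniformity.

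In a sector that it meets, $P_j$ is a tensor product of two half-cell projections. By Lemma 1 their entries are $\frac12\delta_{aa'}+O_\prec(n^{-1/2})$. So $P_j=\frac14+D_j$, where $(D_j)_{ab,a'b'}\prec n^{-1}+n^{-1/2}(\delta_{aa'}+\delta_{bb'})$. Summing squares gives
$$\|W^{1/2}D_jW^{1/2}\|_2\prec n .\tag{14}$$

Let $M_0=(H_0+\frac14\sum\sigma_j-E)^{-1}$, the sum being over the blocks that meet the sector. Then $|M_0|\le CW$, and $Y=W^{1/2}(M^{-1}-M_0^{-1})W^{1/2}$ has $\|Y\|_2\prec1$. Split $Y$ into a part of small constant norm and a part of rank $\prec1$. Treat the first by a Neumann series. The second changes the resolvent by an operator of rank $\prec1$, whose compression by $P$ has norm at most $Cn$. Therefore
$$PMP=P\big(M_0+W^{1/2}Y'W^{1/2}\big)P+Y'',\qquad \|Y'\|_2\prec1,\quad \|Y''\|_1\prec n .\tag{15}$$

The diagonal entries of $D_j$ are $\prec n^{-1/2}$. By (15), a sector thus contributes $\frac14\mathrm{tr}M_0+O_\prec(n^{3/2})$ to $\mathrm{tr}P_jM$. Summing the three sectors and using (13) gives $\mathrm{tr}(P_jM)/d_n=m+O_\prec(n^{-1/2})$. Brouwer's theorem now yields a solution of the equations $m_j=(1+m_j\sigma_j)\,\mathrm{tr}(P_jM)/d_n$, with $m_j-m\prec n^{-1/2}$. By (11), these equations say that $\mathrm{tr}K^0_{jj}=0$.

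The second claim in (12) follows from (7), (15) and $\|\mathrm{tr}_2P_jWP_j\|\le\max_a\sum_bW_{ab}\prec n$.

Finally, in the sector $\{j,j\}$, (14) and (15) give
$$\mathrm{tr}(P_{j+1}MP_jM^\sharp)=\tfrac1{16}\mathrm{tr}(M_0M_0^\sharp)+O_\prec(n^{5/2}),$$
where $M^\sharp$ is $M$ or $M^*$. Cauchy's estimate applied to (13) gives $\mathrm{tr}M_0^2\prec n^{5/2}$. Up to a relative error $O_\prec(n^{-1/2})$,
$$\mathrm{tr}M_0M_0^*=\frac{4\,\mathrm{Im}\,\mathrm{tr}M_0}{|\mathrm{Im}(\sigma_j+\sigma_{j+1})|}=\frac{nd_n}{|t_j|^2}.$$
To the same accuracy, $\Gamma=8\mu_j^2|t_j|^2/n$ on block $j+1$, and (11) supplies a factor $1/(4\mu_j^2)$. Hence $q_j=\frac18+O_\prec(n^{-1/2})$. ∎

We fix such an $H_0$ and such $m_j$. In particular, $|c_j|^2=4\sin^2\delta+O_\prec(n^{-1/2})$. As long as only blocks $1,\dots,j$ have been touched, the resolvent identity and tridiagonality give
$$P_iK=P_iK^0,\qquad KP_i=K^0P_i\qquad(i\ge j+2).\tag{16}$$

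Fix a unit vector $f$ in the range of $P_1$, and set $\psi=Kf$ and $\psi'=K^*S^*f=f+K^*R^*f$. By (10), these two waves deliver the same *flux*
$$y=\|\Gamma^{1/2}\psi\|^2=\|\Gamma^{1/2}\psi'\|^2=2\,\mathrm{Re}\langle f,SKf\rangle-1 .\tag{17}$$
Our task is to follow $y$ while the blocks are closed.

Consider one step in block $j<L$, and write $c=c_j$. The unrevealed vectors form a Haar basis of $V$, and all pair indices refer to this basis. We reveal its first vector $u$, and put $w=u\otimes u$ and $V'=V\ominus u$. From now on, $\mathbb E$ is the expectation given the past, and $\Delta$ is the change in this step.

With $J(B)=P_V(B\otimes1+1\otimes B)P_V$, we have
$$\begin{aligned}\Theta:=\Delta\bar\Pi&=ww^*+\frac2rP_{V'}-\frac2{r+1}P_V\\&=\frac{r+2}r\,ww^*-\frac2rJ(uu^*)+\frac{2P_V}{r(r+1)} .\end{aligned}\tag{18}$$
This operator is diagonal in the pair basis. It satisfies
$$\mathbb E\Theta=0,\qquad \mathrm{tr}_2\Theta=0,\qquad \mathrm{tr}|\Theta|\le4,\qquad \mathrm{tr}\,\Theta^2=1+O(1/r).$$

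Let $X=P_VKP_V$, and define
$$e=\frac{\mathrm{tr}X}d,\qquad A=\frac{\mathrm{tr}_2X}r,\qquad p=\frac{\|X\|_2^2}{d^2},\qquad \Lambda=\max_{x,z}|X_{xz}| .$$
If $\||\Theta|^{1/2}X|\Theta|^{1/2}\|\le\frac14$, which holds when $\Lambda\le\frac1{16}$, then the new $K$ exists and
$$\Delta K=-KTK,\qquad T=c\Theta-c^2\Theta X\Theta+c^3\Theta X\Theta X\Theta-\cdots .\tag{19}$$
Otherwise we say that the step *fails*, use $T=c\Theta$ in this last increment, and stop. The absolute values of the entries of the $k$th term in (19) sum to at most $8^k\Lambda^{k-1}$. We will use this bound repeatedly.

Let the label $N$ stand for the next block, and set $r_V=r$, $r_N=n$, $A_V=A$ and $A_N=\mathrm{tr}_2K_{NN}/n$. For $a\in\{V,N\}$, both $R$ and $\Gamma$ are scalar on the range of $P_a$, and $\Gamma\asymp1/r_a$ there. Multiplying (10) on both sides by $\Gamma^{1/2}$ gives $\|\Gamma^{1/2}K\Gamma^{1/2}\|\le3$. Compressing (10) and taking traces or partial traces, we obtain for $a,b\in\{V,N\}$ and $|e|\le1$
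$$\begin{gathered}\|K_{ab}\|\le C\sqrt{r_ar_b},\qquad \|K_{aV}\|_2^2+\|K_{Va}\|_2^2\le Cr_ar^2,\\ \|\mathrm{tr}_2(K_{ab}^*K_{ab})\|+\|\mathrm{tr}_2(K_{ba}K_{ba}^*)\|\le Cr_ar_b(1+\|A_b\|).\end{gathered}\tag{20}$$
In particular, $p\le C/r$. The next two lemmas assume
$$r\ge r_*:=\lceil n^{1/3}\rceil,\qquad \|A\|\le2n^\epsilon,\qquad |e|\le r^{-1/2}.\tag{21}$$

**Lemma 3.** *Under (21), $\Lambda\lesssim r^{-1/2}$, and the following hold.*

*(a) If $Z$ is a product of two factors from $\{X,X^*\}$, then $Z_{xz}=\delta_{xz}\mathrm{tr}Z/d+\mathcal O(r^{1/2})$.*

*(b) For fixed $\phi\in\mathrm{Sym}^2V$, $(XT\phi)_x=cX_{xw}\phi_w+\mathcal O(r^{-2}\|\phi\|)$. The same holds for $X^*,T^*,\bar c$.*

*(c) There is a number $\alpha$ with $|\alpha|\le C|e|+\mathcal O(1/r)$ and $\|\mathbb ET-\alpha P_V/d\|\lesssim r^{-7/2}$.*

*Proof.* The bound on $\Lambda$ and (a) follow from (7), (8) and (20).

Regard $\phi$ as a symmetric matrix, so that $\phi\bar u\in V$. For fixed $v\in V$, we claim that
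$$\langle x,X(v\otimes u_\beta)\rangle\lesssim r^{-1/2}\|v\|,\qquad \langle x,X(\phi\bar u\otimes u_\beta)\rangle\lesssim r^{-1}\|\phi\|,\tag{22}$$
and likewise for $X^*$. The first expression comes from a three-leg tensor of norm at most $\|\mathrm{tr}_2X^*X\|^{1/2}\|v\|$, whose trace is $(\mathrm{tr}_2X)v$. Both norms are $\lesssim r\|v\|$. The second comes from a four-leg tensor of norm at most $\|\mathrm{tr}_2X^*X\|^{1/2}\|\phi\|$, whose traces are $X\phi$ and $(\mathrm{tr}_2X)\phi$. All these norms are $\lesssim r\|\phi\|$. Lemma 1 proves (22).

Now insert (18) into $(X\Theta\phi)_x$. The middle term is controlled by (22), since $J(uu^*)\phi=\phi\bar u\otimes u+u\otimes\phi\bar u$. For the last term we use $(X\phi)_x\prec\|\phi\|$. Thus
$$(X\Theta\phi)_x=X_{xw}\phi_w+\mathcal O(r^{-2}\|\phi\|).\tag{23}$$
The higher terms of (19) contribute $\mathcal O(\Lambda^2\|\phi\|/r)$, which proves (b).

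For (c), test $\mathbb ET$ between fixed unit vectors $\phi',\phi$. The first term of (19) has mean zero. Terms of order four and higher contribute $\mathcal O(\Lambda^3r^{-2})=\mathcal O(r^{-7/2})$. It remains to treat orders two and three.

*Order two.* Under the unitary group of $V$, the operators on $\mathrm{Sym}^2V$ split into three inequivalent irreducible spaces: the scalars, the $J(B)$ with $\mathrm{tr}B=0$, and $\ker\mathrm{tr}_2$. Their dimensions are $1$, $r^2-1$ and $d^2-r^2$. Write $Z=Z^{(0)}+Z^{(1)}+Z^{(2)}$ accordingly. Since $\mathrm{tr}_2J(B)=\frac{r+2}2B$ for traceless $B$,
$$\|Z^{(1)}\|\le\frac Cr\|\mathrm{tr}_2Z\|,\qquad \|Z-Z^{(2)}\|_2^2\le\frac Cr\|Z\|_1^2 .\tag{24}$$

By Schur's lemma, the map $Z\mapsto\mathbb E\,\Theta Z\Theta$ acts on the three spaces by scalars $\lambda_0,\lambda_1,\lambda_2$, with $\lambda_0=\mathrm{tr}\,\Theta^2/d$. Let $J_{ab}$ be $J$ of a matrix unit. Then
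$$\sum_{a,b}J_{ab}ZJ_{ab}^*=4P_V(\mathrm{tr}_2Z\otimes1)P_V .$$
Taking $Z=P_V$ gives $\sum\|J_{ab}\|_2^2=2(r+1)d$, of which the scalar parts carry $2(r+1)$. Taking $Z=\Theta$ gives $\sum\mathrm{tr}(J_{ab}^*\Theta J_{ab}\Theta)=0$. Hence $\lambda_1=-\lambda_0/(d-1)=O(r^{-4})$.

The trace of the whole map is $(\mathrm{tr}\,\Theta)^2=0$, so $\lambda_2=O(r^{-6})$. Therefore $\mathbb E\,\Theta X\Theta=\lambda_0eP_V+\mathcal O(r^{-4})$ in norm.

*Order three.* Applying (23) on both sides gives
$$\langle\phi',\Theta X\Theta X\Theta\phi\rangle=\overline{\phi'_w}\,\phi_w\,(X\Theta X)_{ww}+\mathcal O(r^{-7/2}).$$
By (18), $(X\Theta X)_{ww}$ is a combination, with bounded coefficients, of
$$X_{ww}^2,\qquad \frac1r\sum_\beta\langle w,X(u\otimes u_\beta)\rangle\langle u\otimes u_\beta,Xw\rangle,\qquad \frac1{r^2}\sum_xX_{wx}X_{xw}.$$
The sums do not depend on the basis. Each expression is thus a bihomogeneous polynomial $\chi(u,\bar u)$, and $\chi\lesssim1/r$.

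Let $\partial_v=\sum_a\bar v_a\,\partial/\partial\bar u_a$, which replaces one bra $u$ by $v$. By (22), $\partial_{\phi'\bar u}\chi\lesssim r^{-3/2}$, and $\partial_v\chi\lesssim\|v\|/r$ for fixed $v$. The matrix $B=\phi\bar\phi'$ has $\|B\|_1\le1$ and $\mathrm{tr}B=\langle\phi',\phi\rangle$. Its singular vectors have overlaps $\prec r^{-1/2}$ with $u$, so also $\partial_{B^*u}\chi\lesssim r^{-3/2}$.

For a polynomial $F$ of bidegree $(k-1,k)$, Gaussian integration by parts gives
$$\mathbb E\,u_aF=(r+k-1)^{-1}\,\mathbb E\,\partial F/\partial\bar u_a .$$
Apply this to the first factor $u$ in $\overline{\phi'_w}=\sum\bar\phi'_{ab}u_au_b$. In the term where the derivative falls on $\phi_w$, apply it to the second factor as well. With $r',r''=r+O(1)$ depending only on the degree of $\chi$, we find
$$\mathbb E\,\overline{\phi'_w}\phi_w\chi=\frac1{r'}\mathbb E\,\phi_w\,\partial_{\phi'\bar u}\chi+\frac2{r'r''}\Big(\langle\phi',\phi\rangle\,\mathbb E\chi+\mathbb E\,\partial_{B^*u}\chi\Big).$$
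The two derivative terms are $\mathcal O(r^{-7/2})$. The remaining term is scalar and contributes $\mathcal O(1/r)$ to $\alpha$. ∎

**Lemma 4.** *Let each of $\Psi,\Psi'$ have the form $KF$ or $K^*F$, with fixed matrices $F$ having the same, polynomially bounded, number of columns. Put*
$$\tau=\|P_V\Psi\|_2^2/d,\qquad \tau'=\|P_V\Psi'\|_2^2/d,\qquad \beta=\mathrm{tr}(\Psi'^*P_V\Psi)/d .$$
*Under (21),*
$$\Delta\beta\lesssim\frac{\sqrt{\tau\tau'}}r,\qquad \mathbb E\Delta\beta=\lambda\beta+\mathcal O(r^{-3/2})\sqrt{\tau\tau'},\tag{25}$$
*where $|\lambda|\le|c|^2p$. If $\Psi'=\Psi$, then $\lambda=|c|^2p$.*

*Proof.* By Cauchy–Schwarz it suffices to treat single columns. Let $\phi=P_V\Psi$, $\phi'=P_V\Psi'$ and $s=\sqrt{\tau\tau'}$. The marks $\sharp$ and $\flat$ denote either no operation or the adjoint, according to the type of $\Psi$ and $\Psi'$ respectively. The new value of $\beta$ is
$$d_{r-1}^{-1}\big\langle\phi'-X^\flat T^\flat\phi',\;P_{V'}(\phi-X^\sharp T^\sharp\phi)\big\rangle .$$
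The term without $T$ has mean exactly $\beta$, and differs from $\beta$ by $\mathcal O(s/r)$ by (8). In the other terms, replacing $P_{V'}/d_{r-1}$ by $P_V/d$ costs $\mathcal O(r^{-3/2}s)$. Indeed, only $r$ basis vectors are added, and $(X^\sharp T^\sharp\phi)_x\lesssim r^{-3/2}\|\phi\|$.

The terms with one $T$ are then $\mathcal O(s/r)$, by (8) and $\|X\|\le Cr$. Their means are at most $\|X\|\,\|\mathbb ET\|\,s\lesssim r^{-3/2}s$. By Lemma 3(a),(b), the term with two factors $T$ equals
$$\lambda\,\overline{\phi'_w}\phi_w+\mathcal O(r^{-3/2}s),\qquad \lambda=\overline{c^\flat}\,c^\sharp\,\mathrm{tr}(X^{\flat*}X^\sharp)/d^2 .$$
Since $\mathbb E\,\overline{\phi'_w}\phi_w=\beta$, this proves (25). ∎

We can now close a whole block. Put $\theta=\langle\psi',P_V\psi\rangle/d$. Call block $j$ *regular* if, when its turn comes, $K$ exists and
$$\|A\|\le n^\epsilon,\qquad |e|\le n^{-3/5},\qquad |\theta|\le n^{-29/20}y .\tag{26}$$
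The last condition is required only for $j\ge3$. Block 1 is regular by Lemma 2.

**Proposition 5.** *Let $\epsilon$ be small enough, and let block $j<L$ be regular. With overwhelming probability, no step in it fails and block $j+1$ is regular. In every step $\omega=\Delta y/y\lesssim1/n$. Summing over the steps of the block,*
$$\sum\mathbb E\Big(\omega-\frac{\omega^2}2\Big)=-\frac2{n\sin^2\delta}+\mathcal O(n^{-21/20})\qquad(j\ge3).\tag{27}$$
*For $j\le2$ this sum is $\mathcal O(n^{-1/2})$.*

*Proof.* A subscript $r$ indicates the moment at which $\dim V=r$. Let $\bar y$ be the flux at $r=n$. We stop if a step fails, if $y>2\bar y$, if $\|A_N\|>n^\epsilon$, or if (21) is violated at some $r\ge r_*$. The estimates below concern the stopped process, and they show that with overwhelming probability it does not stop early. By (16), the blocks $K_{VN},K_{NV},K_{NN}$ start at their values in Lemma 2.

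*(i) All intensities grow by the same factor.* Let $r\ge r_*$ and $\nu_r=\prod_{r<s\le n}(1+|c|^2p_s)$. Apply Lemma 4 with $\Psi'=\Psi$, and Freedman's inequality to the sum of the $\Delta\tau/\tau$. For every fixed source this gives
$$\tau_r=\tau_n\,\nu_r\,\big(1+\mathcal O(r^{-1/2})\big).\tag{28}$$
Take the trace of the first identity in (10) over $\mathrm{Sym}^2V$. By (16), only $V$ and $N$ contribute on the left. Using (28) for $\Psi=K^*P_N$, we get
$$|c|^2rp_r+q_j\nu_r\big(1+\mathcal O(r^{-1/2})\big)=1+O(r^{-1/2}).$$
Hence $\nu_r\le C$ and $\sum p_r\le C$. Moreover, $b_r=\nu_r^{-1}-q_j$ satisfies $b_{r-1}=(1-1/r)b_r+\mathcal O(r^{-3/2})$. Dividing by $r-1$ and summing yields
$$\nu_r=\Big(\frac18+\frac{7r}{8n}\Big)^{-1}+\mathcal O(r^{-1/2}),\qquad p_r\lesssim\frac1n+r^{-3/2}.\tag{29}$$
For a general pair $\Psi,\Psi'$, (25) and the discrete Gronwall inequality now give
$$|\beta_r|\le C|\beta_n|+\mathcal O(r^{-1/2})\sqrt{\tau_n\tau_n'} .\tag{30}$$

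*(ii) The entries stay small to the end.* We claim that, for all $r\ge2$,
$$\Lambda_r\lesssim n^{-1/2},\qquad \psi_x,\ \psi'_x\lesssim\sqrt{\bar y/n}.\tag{31}$$
Fix $s\ge r_*$ and pairs $x,z$ formed from the last $s$ vectors of the block. For this argument only, also condition on the at most four vectors occurring in $x,z$.

For $r>s$, the vector $u$ is then uniform in a subspace $V_0\subset V$ of codimension at most four. By (18), the conditional mean of $\Theta$ is diagonal. Its entries are $O(r^{-3})$ on $\mathrm{Sym}^2V_0$, and $O(r^{-2})$ on the remaining $O(r)$ basis vectors. Its trace norm is thus $O(1/r)$.

Suppose that $\sum_{z'}|\Theta_{z'z'}|(|X_{xz'}|^2+|X_{z'z}|^2)\lesssim\ell_r$. Then $\Delta K_{xz}\lesssim\ell_r$, with conditional mean $\lesssim\Lambda_r\ell_r+\Lambda_r^2/r$. Here and in the next display, $\Lambda_r$ stands for any deterministic bound already established for it. Consequently
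$$\Lambda_s\lesssim n^{-1/2}+\Big(\sum_{r>s}\ell_r^2\Big)^{1/2}+\sum_{r>s}\Big(\Lambda_r\ell_r+\frac{\Lambda_r^2}r\Big).$$
The $z'$ that share an index with $x$ or $z$ have total weight $O(1/r)$. For the others, (8) bounds the squared entries by $O_\prec(p_r)$. By (29) we may therefore take $\ell_r=1/n+r^{-3/2}$, which gives $\Lambda_s\lesssim n^{-1/2}+s^{-1}$.

This in turn allows $\ell_r=1/n+r^{-2}$, and gives $\Lambda_s\lesssim n^{-1/2}+s^{-3/2}\lesssim n^{-1/2}$. For $\psi$ and $\psi'$ we have $\tau_n\le C\bar y/n$ by (17), so (8) and (28) complete (31) for $r\ge r_*$.

In each remaining step, (19) increases $\Lambda$, $\max|\psi_x|$ and $\max|\psi'_x|$ by at most a factor $1+C\Lambda$. Since $r_*n^{-1/2}=O(n^{-1/6})$, (31) holds for all $r$. With the original conditioning, (8) and $\mathbb E\Theta=0$ now give
$$\|\mathbb ET\|\lesssim n^{-1/2}r^{-2}.\tag{32}$$

*(iii) The trace.* For $r>r_*$, the new value of $e$ is
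$$d_{r-1}^{-1}\big[\mathrm{tr}(P_{V'}X)-\mathrm{tr}(TXP_{V'}X)\big].$$
The first term has mean $e$ and differs from $e$ by $\mathcal O(r^{-3/2})$. In the second, replacing $P_{V'}$ by $P_V$ costs $\mathcal O(r^{-2})$.

Split $X^2$ into its scalar and traceless parts. By Lemma 3(a), the traceless part contributes $\mathcal O(r^{-3/2})$, with mean $\mathcal O(r^{-2})$ because $\mathbb E\Theta=0$. The scalar part contributes $O(p)\,\mathrm{tr}\,T$, where $\mathrm{tr}\,T\lesssim r^{-1/2}$ and the mean is controlled by Lemma 3(c). Thus $\Delta e\lesssim r^{-3/2}$ and $|\mathbb E\Delta e|\le Cp|e|+\mathcal O(r^{-2})$. Since $\sum p_r\le C$,
$$|e_r|\le Cn^{-3/5}+\mathcal O(1/r)\qquad(r\ge r_*).\tag{33}$$
This is much smaller than $r^{-1/2}$.

*(iv) The partial traces.* For $b\in\{V,N\}$ let $\mathcal D_b=r_b^{-1}\mathrm{tr}_2(K_{bV}TK_{Vb})$. Write $T=|\Theta|^{1/2}Y|\Theta|^{1/2}$, with $\|Y\|\le4$. By (8) and (20), both $K_{bV}|\Theta|^{1/2}$ and $|\Theta|^{1/2}K_{Vb}$ have squared Hilbert–Schmidt norm $\prec r_b$. Using (7), (20), (32) and $\mathbb E|\Theta|\le4P_V/d$, we obtain
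$$\|\mathcal D_b\|\prec1,\qquad \|\mathbb E\mathcal D_b\mathcal D_b^*\|+\|\mathbb E\mathcal D_b^*\mathcal D_b\|\prec\frac{n^\epsilon}r,\qquad \|\mathbb E\mathcal D_b\|\lesssim\frac{n^{-1/2}}r .$$
This holds for all $r\geq2$ if $b=N$, and for $r\ge r_*$ if $b=V$. By Freedman's inequality, the partial sums of the $\mathcal D_b$ are $\prec n^{\epsilon/2}$. Since $\Delta A_N=-\mathcal D_N$ and initially $\|A_N\|\prec1$, we get $\|A_N\|\prec n^{\epsilon/2}$ throughout.

For $A$, put $Z_u=(1\otimes u^*)Z(1\otimes u)$. The new $A$ is the compression to $V'$ of
$$A+\frac{A-X_u}{r-1}-\frac r{r-1}\mathcal D_V+\frac{(XTX)_u}{r-1}.$$
The first increment has mean zero. Lemma 1, applied to each entry in a fixed basis, gives $\|A-X_u\|_2\prec\|X\|_2/r$, so this increment is $\prec r^{-1/2}$. The second increment was just treated. The last has norm $\lesssim1/r$ by the bound on $\Lambda$, and its mean has norm $\lesssim r^{-2}$ by the first estimate in (22).

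The compressions are nested and do not increase the norm. Hence $\|A_r\|\le n^\epsilon+O_\prec(n^{\epsilon/2})$ for $r\ge r_*$. Together with (33), this shows that (21) persists.

*(v) The next block.* Let $\Xi=K_{VN}K_{NV}$. Apply (30) to $\Psi=KP_N$ and $\Psi'=K^*P_N$, for which $\beta_n\prec n^{1/2}$ and $\tau_n,\tau_n'\le Cn$. This gives $\mathrm{tr}\,\Xi/d\lesssim nr^{-1/2}$. With (7), (8) and (20), we conclude that $\Xi_{xz}\lesssim nr^{-1/2}$ for $r\ge r_*$. For every $r$ we have $|\Xi_{xz}|\le\|K_{VN}^*x\|\,\|K_{NV}z\|\prec n$.

The quantity $e_N=\mathrm{tr}K_{NN}/d_n$ starts at zero, and $\Delta e_N=-\mathrm{tr}(T\Xi)/d_n$. For $r\ge r_*$ this increment is $\lesssim n^{-1}r^{-1/2}$, with mean smaller by a factor $n^{-1/2}$. Each later step contributes $\lesssim1/n$. So finally $e_N\lesssim n^{-2/3}$.

For $j\ge2$, the overlap $\langle\psi',P_N\psi\rangle$ starts at zero by (16). Its increment is
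$$-\langle K_{NV}^*\psi',T\psi\rangle-\langle\psi',TK_{VN}\psi\rangle+\langle\psi',T\Xi T\psi\rangle .$$
By (17) and (20), the vectors $K_{NV}^*\psi'$ and $K_{VN}\psi$ have norm at most $Cn\sqrt{r\bar y}$. By (8) and (31), the first two terms are therefore $\lesssim\bar y\sqrt{n/r}$, with means smaller by a factor $n^{-1/2}$. The third is $\lesssim(\bar y/n)\max|\Xi_{xz}|$. The total is $\lesssim\bar y\sqrt n$, so the next block starts with $\theta\lesssim n^{-3/2}\bar y$.

*(vi) The flux.* By (17) and (19), $\Delta y=-2\,\mathrm{Re}\langle\psi',T\psi\rangle$. From (31), $\Delta y\lesssim\bar y/n$ and $\mathbb E\Delta y\lesssim n^{-3/2}\bar y$. Thus $y=\bar y(1+\mathcal O(n^{-1/2}))$ throughout the block.

This excludes the last reason for stopping. With (iv) and (v), it shows that block $j+1$ is regular for small $\epsilon$. It also proves all remaining assertions except (27), to which the steps with $r\le r_*$ contribute only $\mathcal O(n^{-7/6})$.

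Let $j\ge3$ and $r>r_*$, and let $\tau,\tau'$ refer to $\psi,\psi'$. By (26) and (30), $\theta_r\lesssim(n^{-9/20}+r^{-1/2})\bar y/n$. Lemma 3(c) and (33) give
$$\begin{aligned}\sum_{r>r_*}|\mathbb E\omega|&\lesssim\frac1n\sum_{r>r_*}\Big[\Big(n^{-3/5}+\frac1r\Big)\big(n^{-9/20}+r^{-1/2}\big)+r^{-3/2}\Big]\\&\lesssim n^{-21/20}.\end{aligned}\tag{34}$$

For the second moment, put $Z=P_V(c\,\psi\psi'^*+\bar c\,\psi'\psi^*)P_V$. Then $\Delta y=-\mathrm{tr}(\Theta Z)+\mathcal O(n^{-3/2}\bar y)$. The operator $\Theta$ lies in the irreducible space $\ker\mathrm{tr}_2$, so Schur's lemma and (24) give
$$\mathbb E(\mathrm{tr}\,\Theta Z)^2=\frac{\mathrm{tr}\,\Theta^2}{d^2-r^2}\|Z^{(2)}\|_2^2=2|c|^2\tau\tau'\big(1+O(1/r)\big)+O(|\theta|^2).$$
At $r=n$, (16) shows that all the flux enters block $j$. Hence $\tau_n=\tau'_n=(1+O(1/n))\,\bar y/(|c|^2n)$. By (28) and (29),
$$\begin{aligned}\sum_{r>r_*}\mathbb E\omega^2&=\frac2{|c|^2n}\int_0^1\frac{ds}{(\frac18+\frac78s)^2}+\mathcal O(n^{-3/2})\\&=\frac4{n\sin^2\delta}+\mathcal O(n^{-3/2}).\end{aligned}\tag{35}$$
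Equations (34) and (35) prove (27). ∎

*Proof of the Theorem.* Apply Proposition 5 successively to blocks $1,\dots,L-1$. The thresholds in (26) are the same for every block, so the constants do not deteriorate.

There are fewer than $nL$ steps, and in each $\Delta\ln y=\omega-\omega^2/2+\mathcal O(n^{-3})$. Freedman's inequality and (27) give
$$\ln\frac{y_{\rm final}}{y_{\rm initial}}=-\frac{2L}{n\sin^2\delta}+\mathcal O\Big(\sqrt{L/n}+Ln^{-21/20}\Big).\tag{36}$$
This holds simultaneously for all $f$ in a fixed orthonormal basis of the range of $P_1$. By (10) and $\mathrm{tr}K^0_{11}=0$, the initial fluxes sum to $d_n$. The final fluxes sum to $\|\Gamma^{1/2}P_LKP_1\|_2^2$.

Let $G=(H_0+U\Pi-E)^{-1}$, and let $G'$ be the resolvent in (11) with only block $L$ open. By (11), $\ln\|P_LG'P_1\|$ equals half the right side of (36), up to $O(\ln n)$.

The operator $B=P_L(U\Pi-\sigma_L)P_L$ is bounded, and
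$$P_LG'P_1=(1+P_LG'B)\,P_LGP_1,\qquad P_LGP_1=(1-P_LGB)\,P_LG'P_1 .$$
We know that $\|P_LG'P_L\|\le Cn$. By (6), $\|G\|\le n^{C(D)}$ with probability at least $1-\frac12n^{-D}$. So $\ln\|P_LGP_1\|$ and $\ln\|P_LG'P_1\|$ differ by $O(\ln n)$. Choosing $\epsilon$ small in terms of $\kappa$ proves (4). ∎

We now compare the result with the earlier estimates. In the basis of product eigenstates, (2) is a band matrix with preferential basis whose entries are dependent. In the notation of [4], it has bandwidth $b\sim n^2$ and diagonal strength $W_b\sim\sqrt n/|U|$, so it lies in the regime $1\ll W_b\ll\sqrt b$. There the independent-entry ensemble has a localization length of order $b^2/W_b^2$ basis states, that is, $U^2n^2$ sites. Taking $U$ small after $n\to\infty$, (3) and (5) give
$$\xi_2\simeq\pi^2\rho_2(E)^2\,U^2\xi_1^2 ,$$
which confirms this scaling for the true interaction.

At finite coupling, $U$ is replaced by the scattering amplitude $U/(1+Um)$. A related resummation was carried out for the Breit–Wigner width in [18]. If, for example, $\rho$ is uniform on $[-2,2]$ and $E=0$, then $m=i\pi/4$ and
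$$\frac{\xi_2}{\xi_1^2}\longrightarrow\frac{\pi^2U^2}{16+\pi^2U^2}.$$
In general the limiting ratio never exceeds one, which makes precise the saturation anticipated in [1]. At energies with $\mathrm{Re}\,m\ne0$, attraction and repulsion give different lengths, and the maximum is reached at $U=-1/\mathrm{Re}\,m$.

To summarize, we have proved the Shepelyansky–Imry law, with its exact constant, for the Hubbard interaction in the ensemble (1). The decisive fact is that the increment (18) has vanishing partial trace. This makes the bias of the flux smaller than its variance, despite the strong correlations among the interaction matrix elements. The theorem concerns the Green function at a fixed energy on chains of polynomial length, and does not address the limit $L\to\infty$ at fixed $n$. It also leaves open one-particle states with exponential tails, and the nearest-neighbour Anderson chain, where approximate momentum conservation invalidates the ergodic hypothesis [19].

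---

[1] D. L. Shepelyansky, Phys. Rev. Lett. **73**, 2607 (1994); see also the review arXiv:cond-mat/9603086.

[2] Y. Imry, Europhys. Lett. **30**, 405 (1995).

[3] O. N. Dorokhov, Sov. Phys. JETP **71**, 360 (1990).

[4] K. Frahm and A. Müller-Groeling, Europhys. Lett. **32**, 385 (1995).

[5] Y. V. Fyodorov and A. D. Mirlin, Phys. Rev. B **52**, R11580 (1995).

[6] K. Frahm, A. Müller-Groeling and J.-L. Pichard, Phys. Rev. Lett. **76**, 1509 (1996).

[7] F. von Oppen, T. Wettig and J. Müller, Phys. Rev. Lett. **76**, 491 (1996).

[8] R. A. Römer and M. Schreiber, Phys. Rev. Lett. **78**, 515 (1997); D. O. Krimer, R. Khomeriki and S. Flach, arXiv:1105.2637.

[9] K. M. Frahm, Eur. Phys. J. B **89**, 115 (2016).

[10] V. Chulaevsky and Y. Suhov, Commun. Math. Phys. **289**, 701 (2009); M. Aizenman and S. Warzel, Commun. Math. Phys. **290**, 903 (2009).

[11] H.-T. Yau and J. Yin, arXiv:2501.01718; L. Erdős and V. Riabov, arXiv:2506.06441; R. Drogin, arXiv:2508.05802; J. Yin, arXiv:2611.09776; P. Ghosal and G. Remy, arXiv:2611.15085.

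[12] J. Vidal, B. Douçot, R. Mosseri and P. Butaud, Phys. Rev. Lett. **85**, 3906 (2000); C. Danieli, A. Andreanov, T. Mithun and S. Flach, Phys. Rev. B **104**, 085132 (2021).

[13] P. Soven, Phys. Rev. **156**, 809 (1967).

[14] P. von Soosten and S. Warzel, *Random characteristics for Wigner matrices*, Electron. Commun. Probab. **24** (2019).

[15] C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997).

[16] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997), Chap. 5.

[17] J. A. Tropp, Electron. Commun. Probab. **16**, 262 (2011).

[18] Ph. Jacquod, D. L. Shepelyansky and O. P. Sushkov, Phys. Rev. Lett. **78**, 923 (1997).

[19] I. V. Ponomarev and P. G. Silvestrov, Phys. Rev. B **56**, 3742 (1997).
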